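# BandAdapter: Provable Few-Shot Fault Time Series Generation for an Arbitrary Normal Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Few-shot fault generation rests on a hypothesis: once normal operation has been learned, the number of fault records needed should reflect the complexity of the fault, and not that of the normal signal. We prove this for linear faults, with an efficient algorithm. The normal signal may be any stationary Gaussian process of length $T$, with no smoothness, mixing or finite-order assumption. The fault passes this signal, unobserved, through an unknown system with $k$ hidden states. That system may add noise, trends and oscillations, and may switch on at an unknown time. For a fixed number of channels and switches, $\tilde O(k^2/\varepsilon^2)$ fault records and polynomial time suffice to generate entire fault records within total variation distance $\varepsilon$. Length and dynamic range enter this count only through logarithms. The rate is optimal up to those logarithms, and without normal data $\Omega(T/\varepsilon^2)$ records are necessary. For additive faults, the guarantee extends to a class of non-Gaussian normal signals.

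## 1 Introduction

Industrial equipment produces many normal records and few faulty ones. Xu et al. (2025) therefore pretrain a diffusion model on normal data and fit a small adapter to the faults. They observe that time-series faults alter the whole record and can lie very far from the normal distribution. Their evidence is experimental, and it leaves open when such transfer can be guaranteed.

For a parametric fault, a search over a net of all parameter values needs few records (Devroye and Lugosi 2001), but takes time exponential in the order of the fault. Efficient methods for dynamical systems assume a finite-order system driven by observed inputs or by noise independent over time (Rashidinejad, Jiao and Russell 2020; Lee 2020; Bakshi et al. 2023). An unobserved normal signal with an arbitrary spectrum fits neither description. Transfer between similar systems incurs a bias that grows with their difference (Xin et al. 2022). Transfer results for diffusion models use a density ratio (Ouyang et al. 2024) or a shared latent distribution (Yang et al. 2024). Estimators for Toeplitz and hierarchical covariances (Eldar et al. 2020; Armstrong, Damle and Otto 2026) treat classes with at least $T$ free parameters.

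Two difficulties stand in the way. The first is **unknown location**: the fault may resonate at any $k$ frequencies, so choosing the adapter is a sparse selection problem. The second is **unknown geometry**: total variation measures error relative to the fault covariance, which may be badly conditioned and far from the normal covariance. Efficient sparse selection usually needs incoherence, and this geometry supplies none.

We attach to each frequency band a linear space of covariances, expressing that the fault acts smoothly on that band. The main observation is that the projections onto these spaces *commute* in the geometry of any covariance that belongs to them. Selection then reduces to thresholding. To find such a covariance we descend through the noise levels of the diffusion, using each estimate as the geometry for the next.

The contributions are as follows.

- An efficient algorithm learns the whole fault distribution from a number of records polylogarithmic in $T$, for every normal spectrum (Theorem 1). We know of no earlier efficient guarantee of this kind.
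- For additive faults, the algorithm adapts a frozen non-Gaussian generator (Theorem 2).
- Lower bounds show that the dependence on $k$ and $\varepsilon$ is optimal up to logarithms, and that normal data are indispensable (Theorem 3).

## 2 Method

This section (1) states the problem, (2) extracts a dictionary from normal data, (3) constructs the adapter, and (4) assembles the procedure.

### 2.1 Problem Statement

A record has $T\ge2$ time steps $t=0,\dots,T-1$ and $d$ channels. We view it as a vector in $\mathbb R^{dT}$.

**Normal records.** A normal record $z$ is centered with covariance $\Gamma\succ0$, and $\mathbb E z_tz_{t'}^\top$ depends only on $t-t'$. Write $\nu_S(X)=\|S^{1/2}XS^{1/2}\|_F$. We assume that for some $H\ge2$,
$$\operatorname{Var}(z^\top Xz)\le H\,\nu_\Gamma(X)^2\quad\text{for all real symmetric }X.\tag{1}$$
Gaussian processes satisfy (1) with $H=2$. Linear processes with independent innovations of bounded kurtosis satisfy it with bounded $H$.

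**Fault records.** Let $w_t\sim N(0,\mathrm{Id}_{k+d})$ be independent of each other and of $z$, and put $v_t=(z_t,w_t,1)$. A fault record $y$ obeys
$$x_0=0,\qquad x_{t+1}=Ax_t+B_tv_t,\qquad y_t=Cx_t+D_tv_t,\qquad x_t\in\mathbb R^k,\ k\ge1.\tag{2}$$
The time axis is divided into at most $b$ unknown intervals. On each, $B_t$ and $D_t$ are polynomials in $t$ of degree less than $q$. Thus $B_t=\sum_l\phi_l(t)B^l$ and $D_t=\sum_l\phi_l(t)D^l$, where each *envelope* $\phi_l$ is the indicator of an interval times $(t/T)^a$, with $a<q$.

The choice $B_t=0$, $D_t=(\mathrm{Id},0,0)$ describes the period before onset. The model includes offsets, trends, impulses, gain drift, colored noise, new resonances, oscillations of random amplitude and phase, and their combinations.

Let $\mu$ and $\Sigma$ be the mean and covariance of $y$. Choose $\kappa\ge2$ with
$$\|\Gamma\|,\ \|B^l\|,\ \|C\|,\ \|D^l\|,\ \max_{t\le T}\|A^t\|,\ \|\Sigma^{-1}\|\ \le\ \kappa.\tag{3}$$
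Only $\log\kappa$ will matter, so $A$ may have Jordan blocks on the unit circle.

The learner knows $k,b,q,\kappa,H$ and receives $N_n$ normal and $N_f$ fault records, all independent. It never sees the $z$ or $w$ behind a fault record. Running time counts exact real arithmetic and standard matrix factorizations.

**Geometry.** For Hermitian $S\succ0$, define real inner products on Hermitian matrices and on complex vectors:
$$\langle M,M'\rangle_S=\operatorname{tr}(S^{-1}MS^{-1}M'),\qquad \langle a,a'\rangle_S=\operatorname{Re}a^*S^{-1}a'.$$
If $S'\preceq cS$, then
$$\|M\|_S\le c\|M\|_{S'},\qquad\|a\|_S\le\sqrt c\,\|a\|_{S'},\qquad\nu_{S'}(X)\le c\,\nu_S(X).\tag{4}$$
Also, $\|S'-S\|_S\le x$ implies $(1-x)S\preceq S'\preceq(1+x)S$.

**Parameters.** Fix $\varepsilon\in(0,1/2]$. Put $\Theta=10Tkdbq\kappa/\varepsilon$ and $\Lambda=\log\Theta$, and set
$$\sigma_0^2=\Theta^{c_0},\quad\delta=\Theta^{-c_1},\quad m=\lceil c_2\Lambda\rceil,\quad r=\min\{2(dT)^2,\ c_3k^2d^6b^4q^6\Lambda^{12}\},$$
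$$\eta=\varepsilon/20,\qquad\tau=\eta/(20\sqrt r).$$
Here $c_0,\dots,c_3$ are large absolute constants, chosen in that order. Exponents in $\Theta^{O(1)}$ never depend on $c_1,c_2,c_3$. We choose $c_0$ so that (3) gives $\|\Sigma\|\le\sigma_0^2$. Note that $\tau\ge\Theta^{-2}$.

### 2.2 Pretraining on Normal Data

Let $\bar\Gamma$ be the average of $zz^\top$ over the normal records. Let $\hat\Gamma$ be its projection, in $\|\cdot\|_{\bar\Gamma}$, onto the real symmetric block Toeplitz matrices.

**Lemma 1.** *With $N_n=O(H(dT)^2/\tau^2)$, we have $\|\hat\Gamma-\Gamma\|_\Gamma\le\tau/6$ with probability at least $0.99$.*

*Proof.* Summing (1) over an orthonormal basis gives $\mathbb E\|\bar\Gamma-\Gamma\|_\Gamma^2\le H(dT)^2/N_n$. So $\|\bar\Gamma-\Gamma\|_\Gamma\le x:=\tau/12$ with probability at least $0.99$. The projection fixes $\Gamma$ and is nonexpansive. By (4), $\|\hat\Gamma-\Gamma\|_\Gamma\le x(1+x)/(1-x)\le2x$. ∎

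We condition on this event. In particular $\|\hat\Gamma\|\le2\kappa$.

Put $\omega_j=e^{2\pi\mathrm ij/T}$ and $\rho=\delta^{1/T}$. We apply to each channel the damped Fourier transform of Bini (1984),
$$(Fy)_j=T^{-1/2}\sum_t(\rho\omega_j)^ty_t.$$
Thus $F=F_0\operatorname{diag}(\rho^t)$ with $F_0$ unitary, $\|F\|\le1$ and $\|F^{-1}\|\le1/\delta$.

Halve the frequency indices $\{0,\dots,T-1\}$ repeatedly, as evenly as possible, down to singletons. The resulting intervals are the *bands*. There are fewer than $2T$, and any two are nested or disjoint.

The *coupling rank* of a $T\times T$ matrix $K$ is the largest rank of a block $K_{I,I^c}$ or $K_{I^c,I}$, over bands $I$. It is subadditive under products, since
$$(KK')_{I,I^c}=K_{I,I}K'_{I,I^c}+K_{I,I^c}K'_{I^c,I^c}.$$
The next lemma adapts a principle from fast Toeplitz solvers (Martinsson, Rokhlin and Tygert 2005; Chandrasekaran et al. 2007).

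**Lemma 2.** *Let $M$ be a $T\times T$ Toeplitz matrix with $\|M\|\le2\kappa$. Let $\phi,\phi'$ be envelopes or the constant $1$. In polynomial time one can approximate*
$$F\operatorname{diag}(\phi)\,M\operatorname{diag}(\phi')F^*$$
*within $\Theta^{O(1)}2^{-m}/\delta$ by a matrix of coupling rank $O(qm\log^2T)$.*

*Proof.* The matrix is a product of at most $2q+3$ factors $F_0QF_0^*$. Here $Q$ is $M$, a diagonal interval indicator, $\operatorname{diag}(t/T)$, or $\operatorname{diag}(\rho^t)$. We claim that for $i\ne j$,
$$(F_0QF_0^*)_{ij}=\frac{E_{ij}}{\omega_i-\beta\omega_j},\qquad\operatorname{rank}E\le2,\quad|E_{ij}|\le4\kappa/\delta,\quad\beta\ge1.\tag{5}$$

Let $Z$ be the cyclic shift, so that $F_0ZF_0^*=\operatorname{diag}(\omega_j)$. In the first two cases $ZQ-QZ$ has rank at most two. In the third it equals $-Z/T+e_0e_{T-1}^\top$, and $Z$ contributes only to the diagonal. These three cases give (5) with $\beta=1$. In the fourth, the entry is $(1-\delta)/[T(1-\rho\omega_i/\omega_j)]$, which gives (5) with $\beta=1/\rho$.

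Each off-diagonal position lies in exactly one block $J\times J'$ of sibling bands. Cut $J$ into $O(\log T)$ runs of consecutive indices, each of diameter at most a quarter of its cyclic distance from $J^c$. For $i,c$ in one run and $j\in J'$,
$$|\omega_c-\beta\omega_j|\ge|\omega_c-\omega_j|\ge\max\{4/T,\ 2|\omega_i-\omega_c|\}.$$
Fix $c$ in each run, and replace $1/(\omega_i-\beta\omega_j)$ by
$$\sum_{a<m}\frac{(\omega_c-\omega_i)^a}{(\omega_c-\beta\omega_j)^{a+1}}.$$
The error is at most $T2^{-m}$, and each sibling block of the factor now has rank $O(m\log T)$. The blocks $(I,I^c)$ and $(I^c,I)$ consist of $O(\log T)$ submatrices of sibling blocks. So each approximate factor has coupling rank $O(m\log^2T)$.

Multiply the approximate factors. Their coupling ranks add. All exact factors but one have norm at most $1$, which gives the error bound. ∎

Apply the lemma to all pairs $\phi,\phi'$, with $M$ ranging over the identity and the $d^2$ channel blocks of $\hat\Gamma$. The *dictionary* $\mathcal K$ is the complex span of these $O(b^2q^2d^2)$ approximants and their adjoints.

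Let $K_0\in\mathcal K$ be the Hermitian part of the approximant of $FF^*$, and put $\mathrm{Id}^\circ=F^{-1}(\mathrm{Id}_d\otimes K_0)F^{-*}$.

### 2.3 Fault Domain Adaptation

#### Band Adapter

Fix a band $I$. Below, $p$ and $p'$ range over diagonal matrices whose entries are the values at $(\omega_j)_{j\in I}$ of a polynomial of degree less than $m$.

- $U_I\subset\mathbb C^d\otimes\mathbb C^I$ consists of the vectors whose channels lie in the span of all $pc$. Here $c$ is a column of $K_{I,I^c}$ with $K\in\mathcal K$, or one of the vectors $(F\phi_l)_I$.
- $E_I$ consists of the matrices on $\mathbb C^d\otimes\mathbb C^I$ whose channel blocks lie in the span of all $pK_{I,I}p'^*$ with $K\in\mathcal K$.

By Lemma 2,
$$\dim U_I=O(b^2q^3d^3\Lambda^4),\qquad\dim E_I=O(b^2q^2d^4\Lambda^2).\tag{6}$$

Write $U_IU_I^*$ for the span of $uu'^*$ with $u,u'\in U_I$. Let $\mathcal N_I$ be the real space of Hermitian $dT\times dT$ matrices $M$ such that
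$$\text{the columns of }(FMF^*)_{I,I^c}\text{ lie in }U_I,\qquad(FMF^*)_{I,I}\in E_I+U_IU_I^*.$$
Finally, put
$$W_I=F^*\{w:\ w\text{ is supported on }I,\ w\perp U_I\},\qquad\mathcal M_I=W_I^\perp=\{a:(Fa)_I\in U_I\}.$$
Observe that $\mathrm{Id}^\circ$ lies in every $\mathcal N_I$.

**Lemma 3.**

*(a) If $J\subset I$, then $W_J\subset W_I$ and $\mathcal N_I\subset\mathcal N_J$.*

*(b) Every Hermitian $M$ with $MW_I=0$ lies in $\mathcal N_I$.*

*(c) If $I\cap J=\emptyset$ and $M\in\mathcal N_I$, then $W_I^*MW_J=0$.*

*Proof.* (a) Since $I^c\subset J^c$, restriction to $J$ maps $U_I$ into $U_J$. This gives $W_J\subset W_I$. It also shows that the $(J,I^c)$ block has its columns in $U_J$. An element of $E_I+U_IU_I^*$ has its $(J,J)$ block in $E_J+U_JU_J^*$. The columns of its $(J,I\setminus J)$ block lie in $U_J$, because $I\setminus J\subset J^c$.

(b) We have $W_I^*M=0$, so every column of $FMF^*$, restricted to $I$, lies in $U_I$. The $(I,I)$ block is Hermitian with range in $U_I$, so it lies in $U_IU_I^*$.

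(c) The columns of $(FMF^*)_{I,J}$ lie in $U_I$. ∎

Now stack the inputs as $u_t=(\phi_l(t)v_t)_l$, and concatenate $B=[B^l]_l$ and $D=[D^l]_l$. Then $y=Lu$, where $L_{t,t'}=h_{t-t'}$ with
$$h_0=D,\qquad h_j=CA^{j-1}B\ \ (j>0),\qquad h_j=0\ \ (j<0).$$
Put $G(\zeta)=\sum_{j\ge0}h_j(\rho\zeta)^j$. By (3), $\|A^j\|\le\kappa^{1+j/T}$ for all $j\ge0$. Since $\kappa\delta\le1/2$,
$$G_{\max}:=\sup_{|\zeta|\le1}\|G(\zeta)\|\le\Theta^{O(1)}.$$

Local polynomial models of transfer functions are standard in system identification (Pintelon et al. 2010). We need a bound on the number of pieces, and obtain it by the classical Bernstein–Walsh argument.

**Lemma 4.** *The frequency indices have a partition $\mathcal P$ into $O(k\log^2T)$ bands, on each of which $G(\omega_j)$ is within $10G_{\max}2^{-m}$ of a matrix polynomial in $\omega_j$ of degree less than $m$.*

*Proof.* The eigenvalues $\lambda_1,\dots,\lambda_k$ of $\rho A$ lie in the open unit disc. The function $G(\zeta)\prod_i(1-\lambda_i\zeta)$ is a polynomial of degree at most $k$. Divide it by $\prod_i(\zeta-\bar\lambda_i)$ and apply the maximum principle outside the unit disc:
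$$\|G(\zeta)\|\le G_{\max}\prod_i\frac{|\zeta-\bar\lambda_i|}{|1-\lambda_i\zeta|}\qquad(|\zeta|\ge1).\tag{7}$$

Consider a band $I$ at depth $h$. Let $\omega_I$ be its first point, and put $\ell=2\pi2^{-h}$. All its points are within $\ell$ of $\omega_I$. Put $a_i=|\omega_I-\bar\lambda_i|=|1-\lambda_i\omega_I|$, and call $I$ *regular* if $\sum_i\ell/a_i\le1/4$.

For regular $I$, the disc $|\zeta-\omega_I|\le2\ell$ contains no pole of $G$. On it, the product in (7) is at most
$$\prod_i\frac{a_i+2\ell}{a_i-2\ell}\le e^{3/2}<5.$$
Cauchy's estimate then gives the stated error for the Taylor polynomial at $\omega_I$. On a singleton band, a constant is exact.

The first points of the nonsingleton bands at depth $h$ are $\Omega(\ell)$-separated on the circle. Hence, summing over these bands,
$$\sum_I\min\{1,\ell/|\omega_I-\bar\lambda_i|\}=O(\log T)\quad\text{for each }i.$$
An irregular band contributes more than $1/4$ to the total over $i$. So there are $O(k\log T)$ irregular nonsingleton bands at each depth. Let $\mathcal P$ consist of the maximal bands that are regular or singletons. Each is the root or the child of an irregular nonsingleton band. ∎

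Put $\mathcal V=\bigcap_{I\in\mathcal P}\mathcal N_I$ and $\mathcal M=\bigcap_{I\in\mathcal P}\mathcal M_I$. The learner does not know these spaces.

**Lemma 5.** *Suppose the dictionary is built from the true time intervals. Then $\mathcal V$ and $\mathcal M$ have real dimension at most $r$, and $\|\mathrm{Id}^\circ-\mathrm{Id}\|\le1/3$. In the norm $\|\cdot\|_\Sigma$, the mean $\mu$ is within $\tau/3$ of $\mathcal M$, and $\Sigma+\sigma^2\mathrm{Id}$ is within $\tau/3$ of $\mathcal V$ for every $0\le\sigma\le\sigma_0$.*

*Proof.* Put $U=\bigoplus_{I\in\mathcal P}U_I$, so that $F\mathcal M=U$. Take $M\in\mathcal V$ and distinct $I,J\in\mathcal P$. The block $(FMF^*)_{I,J}$ has columns in $U_I$, and its adjoint has columns in $U_J$. Hence $FMF^*\in UU^*+\bigoplus_IE_I$. Hermitian matrices independent over $\mathbb R$ are independent over $\mathbb C$, so (6) and Lemma 4 give the dimension bounds.

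Let $\Omega'$ be the covariance of $u$ computed with $\hat\Gamma$ in place of $\Gamma$, and put $\Sigma'=L\Omega'L^\top$. Write $y-\mu=L_zz+L_ww$. Then $\Sigma'-\Sigma=L_z(\hat\Gamma-\Gamma)L_z^\top$ and $\|\Sigma^{-1/2}L_z\Gamma^{1/2}\|\le1$. Therefore
$$\|\Sigma'-\Sigma\|_\Sigma\le\tau/6.\tag{8}$$

Let $\mathbf G=\operatorname{diag}_jG(\omega_j)$, and let $\tilde{\mathbf G}$ be its approximant from Lemma 4. The $(t,t')$ block of $F^{-1}\mathbf GF$ is $\sum_{a\ge0}\delta^ah_{t-t'+aT}$, whose $a=0$ term is $L_{t,t'}$. So $\tilde L=F^{-1}\tilde{\mathbf G}F$ satisfies
$$\|\tilde L-L\|\le\Theta^{O(1)}(\delta+2^{-m}/\delta).$$
By Lemma 2, some Hermitian $\tilde\Omega$ with all channel blocks in $\mathcal K$ lies within $\Theta^{O(1)}2^{-m}/\delta$ of $F\Omega'F^*$. Define
$$\Sigma^\circ=\tilde L\,(F^{-1}\tilde\Omega F^{-*})\,\tilde L^*,\qquad\mu^\circ=\tilde L\,\mathbb Eu.$$
Then $F\Sigma^\circ F^*=\tilde{\mathbf G}\tilde\Omega\tilde{\mathbf G}^*$, and $\tilde{\mathbf G}$ is polynomial on each band of $\mathcal P$. Hence $\Sigma^\circ\in\mathcal V$. Each channel of $\mathbb Eu$ is zero or an envelope, so $\mu^\circ\in\mathcal M$.

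The errors $\|\Sigma^\circ-\Sigma'\|_F$, $\|\mu^\circ-\mu\|$ and $\|\mathrm{Id}^\circ-\mathrm{Id}\|_F$ are all at most $\Theta^{O(1)}(\delta+2^{-m}\delta^{-3})$. Choosing $c_1$ and then $c_2$ large makes them at most $\tau/[6\kappa(1+\sigma_0^2)]$. By (8) and $\|\Sigma^{-1}\|\le\kappa$, the approximants $\mu^\circ$ and $\Sigma^\circ+\sigma^2\mathrm{Id}^\circ$ have the required accuracy. ∎

#### Selection by Thresholding

There are too many partitions to search. The next lemma makes the search unnecessary. It is related in spirit to the sparsity-preserving preconditioners of Kelner et al. (2021).

**Lemma 6.** *Let $S\succ0$, and let $I$ range over the bands with $S\in\mathcal N_I$. In the inner product $\langle\cdot,\cdot\rangle_S$, the orthogonal projections onto the spaces $\mathcal N_I$ commute. So do those onto the spaces $\mathcal M_I$.*

*Proof.* Nested bands give nested spaces by Lemma 3(a). Let $I$ and $J$ be disjoint. By Lemma 3(c) applied to $S$, the spaces $V_1=S^{1/2}W_I$ and $V_2=S^{1/2}W_J$ are orthogonal. Let $V_3=(V_1\oplus V_2)^\perp$.

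The map $M\mapsto S^{-1/2}MS^{-1/2}$ carries $\|\cdot\|_S$ to the Frobenius norm. Write matrices in blocks along $V_1\oplus V_2\oplus V_3$. The Hermitian matrices split into four orthogonal spaces according to the blocks they occupy:
$$\mathcal X_1:\ 11,13,31;\qquad\mathcal X_2:\ 22,23,32;\qquad\mathcal X_3:\ 33;\qquad\mathcal X_4:\ 12,21.$$
By Lemma 3(b), the image of $\mathcal N_I$ contains $\mathcal X_2\oplus\mathcal X_3$. By Lemma 3(c), it is orthogonal to $\mathcal X_4$. So it equals $\mathcal Y_1\oplus\mathcal X_2\oplus\mathcal X_3$ for some $\mathcal Y_1\subset\mathcal X_1$. Likewise, the image of $\mathcal N_J$ is $\mathcal X_1\oplus\mathcal Y_2\oplus\mathcal X_3$ with $\mathcal Y_2\subset\mathcal X_2$. In either order, the product of the two projections is the projection onto $\mathcal Y_1\oplus\mathcal Y_2\oplus\mathcal X_3$.

For vectors, the map $a\mapsto S^{-1/2}a$ carries $\mathcal M_I$ and $\mathcal M_J$ to $V_1^\perp$ and $V_2^\perp$, whose projections commute. ∎

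Splitting the ambient space successively into ranges and kernels of these projections gives a common orthonormal eigenbasis in polynomial time. We call it *adapted to $S$*. If $S\in\mathcal V$, every band of $\mathcal P$ takes part. So $\mathcal V$ is spanned by a subset of the adapted matrix basis, and $\mathcal M$ by a subset of the adapted vector basis. We can now use hard thresholding (Donoho and Johnstone 1994).

**Lemma 7.** *Let $\mathcal L$ be spanned by at most $r$ elements of an orthonormal basis, and let $R$ be within $\tau$ of $\mathcal L$. Estimate every coefficient of $R$ within $\tau$, and set to zero the estimates of absolute value at most $2\tau$. The result lies in $\mathcal L$ and is within $5\tau\sqrt r$ of $R$.*

*Proof.* Let $R^\circ$ be the projection of $R$ onto $\mathcal L$. Each estimate is within $2\tau$ of the corresponding coefficient of $R^\circ$. So all coefficients outside $\mathcal L$ are set to zero. Each of the others ends within $4\tau$ of that of $R^\circ$. ∎

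Exact membership in $\mathcal L$ is what allows the result to serve as the next geometry.

### 2.4 Training and Generation Procedure

The forward diffusion at noise level $\sigma_j$ has covariance $\Sigma_j=\Sigma+\sigma_j^2\mathrm{Id}$. Starting from $\sigma_0^2$, halve the variance until it is at most $1/\kappa$, and then append $\sigma_{j_*}=0$. Then $j_*=O(\Lambda)$ and
$$\Sigma_{j+1}\preceq\Sigma_j\preceq2\Sigma_{j+1}.\tag{9}$$
Such chains of preconditioners appear in Kapralov et al. (2014). Gatmiry, Kelner and Lee (2024) also pass information from one noise level to the next.

From each pair of fault records we form $\xi=(y-y')/\sqrt2$, which is centered with covariance $\Sigma$. Every scalar expectation is estimated by a median of means. With $O(\gamma^{-2}\log(1/\beta))$ samples, where $\gamma\le1$, its error exceeds $\gamma$ standard deviations with probability at most $\beta$.

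> **Algorithm 1: BandAdapter**
>
> 1. Compute $\hat\Gamma$ from the normal records.
> 2. For each of the at most $T^{b-1}$ divisions of the time axis, run the following. All runs share the same batches.
>    - Build the spaces of Section 2.3 and set $S_0=\sigma_0^2\mathrm{Id}^\circ$.
>    - For $j=0,\dots,j_*-1$, compute a matrix basis adapted to $S_j$. Estimate the coefficients of $\mathbb E[\xi\xi^\top+\sigma_{j+1}^2\mathrm{Id}]$ from a fresh batch. Threshold them at $2\tau$ to obtain $S_{j+1}$. Abandon the run unless $S_{j+1}\succ0$.
>    - Using a fresh batch, estimate and threshold the coefficients of $\mathbb Ey$ in a vector basis adapted to $S_{j_*}$.
>    - Store the real parts of this mean and of $S_{j_*}$ as a candidate $(\mu^i,S^i)$.
> 3. For every test $X=(S^{i'})^{-1}(S^i-S^{i'})(S^{i'})^{-1}$, compute a fresh estimate $e(X)$ of $\mathbb E\,\xi^\top X\xi$. Let $\hat\Sigma$ be any candidate $S$ with $|e(X)-\operatorname{tr}XS|\le3\eta\,\nu_S(X)$ for all tests.
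> 4. For every test $a=\hat\Sigma^{-1}(\mu^i-\mu^{i'})$, compute a fresh estimate $e(a)$ of $\mathbb E\,a^\top y$. Let $\hat\mu$ be any candidate mean with $|e(a)-a^\top\hat\mu|\le3\eta\|\hat\Sigma^{1/2}a\|$ for all tests.
> 5. Generate records from $N(\hat\mu,\hat\Sigma)$.

Steps 3 and 4 follow the classical method of selection by pairwise tests (Devroye and Lugosi 2001).

## 3 Guarantees

### 3.1 Performance of Generation

**Theorem 1.** *Assume (1)–(3). Given*
$$N_f=O\!\left(\frac{H\,k^2d^6b^4q^6\Lambda^{14}}{\varepsilon^2}\right)\ \text{fault records and}\ N_n=O\big((dT)^2N_f\big)\ \text{normal records},$$
*Algorithm 1 returns, with probability at least $0.9$, estimates with*
$$\|\hat\mu-\mu\|_\Sigma+\|\hat\Sigma-\Sigma\|_\Sigma\le\varepsilon.\tag{10}$$
*If $z$ is Gaussian, then $H=2$ and the generated law is within total variation distance $\varepsilon/2$ of the law of $y$. The running time is $T^{O(b)}\operatorname{poly}(T,d,k,b,q,H,\Lambda,1/\varepsilon)$. The factor $T^{O(b)}$ disappears if the switching times are known.*

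*Proof.* **Variance.** Write $\xi=Q\zeta$, where $QQ^\top=\Sigma$ and $\zeta=(\Gamma^{-1/2}z,\Gamma^{-1/2}z',w,w')$. The four blocks of $\zeta$ are independent, centered and isotropic.

For real symmetric $X$, put $Y=Q^\top XQ$, so that $\|Y\|_F=\nu_\Sigma(X)$. The terms $\zeta_a^\top Y_{aa}\zeta_a$ and $2\zeta_a^\top Y_{aa'}\zeta_{a'}$, with $a<a'$, are uncorrelated. Their variances are at most $H\|Y_{aa}\|_F^2$ and $4\|Y_{aa'}\|_F^2$. Hence
$$\operatorname{Var}(\xi^\top X\xi)\le H\nu_\Sigma(X)^2.\tag{11}$$
This also holds for Hermitian $X$, because replacing $X$ by its real part preserves the form and does not increase $\nu_\Sigma$.

**Covariance.** Consider the run with the true time intervals. We show by induction that
$$S_j\in\mathcal V,\qquad\tfrac13\Sigma_j\preceq S_j\preceq2\Sigma_j.\tag{12}$$
For $j=0$ this follows from Lemma 5 and $\sigma_0^2\mathrm{Id}\preceq\Sigma_0\preceq2\sigma_0^2\mathrm{Id}$.

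Assume (12), write $S=S_j$, and condition on the earlier batches. Since $\Sigma\preceq3S$, Lemma 5 and (4) put $\Sigma_{j+1}$ within $\tau$ of $\mathcal V$ in $\|\cdot\|_S$. By Lemma 6, $\mathcal V$ is spanned by at most $r$ elements of the adapted basis.

For a basis element $M$, we have $\langle M,\xi\xi^\top\rangle_S=\xi^\top X\xi$ with $X=S^{-1}MS^{-1}$. Here $\nu_\Sigma(X)\le3\nu_S(X)=3$. By (11), a batch of $O(H\Lambda/\tau^2)$ records estimates all $(dT)^2$ coefficients within $\tau$, except with probability $1/(100j_*)$.

Lemma 7 now gives $S_{j+1}\in\mathcal V$ and $\|S_{j+1}-\Sigma_{j+1}\|_S\le5\tau\sqrt r$. By (9) and (12), $S\preceq4\Sigma_{j+1}$. Therefore
$$\|S_{j+1}-\Sigma_{j+1}\|_{\Sigma_{j+1}}\le20\tau\sqrt r=\eta.$$
This proves (12) for $j+1$. At the last level it gives $\|S_{j_*}-\Sigma\|_\Sigma\le\eta$.

**Mean.** Put $S=S_{j_*}$. By Lemma 5 and (12), $\mu$ is within $\tau$ of $\mathcal M$ in $\|\cdot\|_S$, and each coefficient of $y$ has variance at most $3$. Except with probability $0.01$, one more batch estimates all coefficients within $\tau$. Lemmas 6 and 7 then give error at most $5\sqrt2\,\tau\sqrt r\le\eta$ in $\|\cdot\|_\Sigma$.

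Since $\Sigma$ and $\mu$ are real, taking real parts increases neither error. So some candidate $(\mu^g,S^g)$ has both errors at most $\eta$.

**Selection.** Steps 3 and 4 each have at most $T^{2b}$ tests. With $O(Hb\Lambda/\eta^2)$ records, and except with probability $0.02$, all estimates have errors at most $\eta\nu_\Sigma(X)$ and $\eta\|\Sigma^{1/2}a\|$ respectively.

The candidate $S^g$ passes Step 3, because
$$|e(X)-\operatorname{tr}XS^g|\le2\eta\nu_\Sigma(X)\le3\eta\nu_{S^g}(X).$$
Suppose $S^i$ also passes. Put $\Delta=\|S^i-S^g\|_{S^g}$, and take the test $X$ with $i'=g$. Then
$$\operatorname{tr}X(S^i-S^g)=\Delta^2,\qquad\nu_{S^g}(X)=\Delta,\qquad\nu_{S^i}(X)\le(1+\Delta)\Delta.$$
Hence $\Delta\le3\eta(2+\Delta)$. Since $\eta\le1/40$, we obtain $\Delta\le7\eta$ and $\|\hat\Sigma-\Sigma\|_\Sigma\le9\eta$.

Similarly, $\mu^g$ passes Step 4, since $2\eta\|\Sigma^{1/2}a\|\le3\eta\|\hat\Sigma^{1/2}a\|$. The test $a=\hat\Sigma^{-1}(\hat\mu-\mu^g)$ gives $\|\hat\mu-\mu^g\|_{\hat\Sigma}\le6\eta$. So $\|\hat\mu-\mu\|_\Sigma\le8\eta$, and (10) follows.

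**Cost.** There are $O(\Lambda)$ batches of size $O(Hr\Lambda/\varepsilon^2)$ and two selection batches. Together with Lemma 1, this gives the sample bounds. The failure probabilities sum to at most $0.05$. Each run performs polynomially many linear-algebra operations in dimension $O((dT)^2)$.

**Total variation.** Let $x_i$ be the eigenvalues of $\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-\mathrm{Id}$. They satisfy $|x_i|\le1/2$, so $x_i-\log(1+x_i)\le x_i^2$. Thus
$$\mathrm{KL}\big(N(\hat\mu,\hat\Sigma)\,\|\,N(\mu,\Sigma)\big)=\tfrac12\|\hat\mu-\mu\|_\Sigma^2+\tfrac12\sum_i\big(x_i-\log(1+x_i)\big)\le\varepsilon^2/2.\tag{13}$$
Pinsker's inequality completes the proof. ∎

For additive faults, the normal signal need only contain a Gaussian component, such as sensor noise.

**Theorem 2.** *Assume (1)–(3), with $y=z+f$ and $f\sim N(\mu,Q)$ independent of $z$. Suppose $z=z^{(1)}+z^{(2)}$ with independent summands, where $z^{(2)}$ is Gaussian with covariance $\Gamma_2\succeq\alpha\Gamma$ and $0<\alpha\le1$. With the resources of Theorem 1 at accuracy $\varepsilon'=\alpha\varepsilon/4$, one can compute $\hat\mu$ and $\hat Q\succeq0$ such that the following holds with probability at least $0.9$. If a generator is within total variation distance $\varepsilon_0$ of the normal law, then adding independent $N(\hat\mu,\hat Q)$ noise to its output gives a law within $\varepsilon_0+\varepsilon/2$ of the fault law.*

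*Proof.* Here $\Sigma=\Gamma+Q\succeq\Gamma$, so Lemma 1 and (10) give $\|\hat\Sigma-\hat\Gamma-Q\|_\Sigma\le2\varepsilon'$. Let $\hat Q$ be the projection of $\hat\Sigma-\hat\Gamma$ onto the positive semidefinite cone in $\|\cdot\|_{\hat\Sigma}$. It is computed by whitening and removing negative eigenvalues. Nonexpansiveness and (4) give $\|\hat Q-Q\|_\Sigma\le3\varepsilon'$.

Since $\Gamma_2+Q\succeq\alpha\Sigma$,
$$\|\hat\mu-\mu\|_{\Gamma_2+Q}+\|\hat Q-Q\|_{\Gamma_2+Q}\le4\varepsilon'/\alpha=\varepsilon.$$
As in (13), $N(\hat\mu,\Gamma_2+\hat Q)$ and $N(\mu,\Gamma_2+Q)$ are within total variation distance $\varepsilon/2$. Adding $z^{(1)}$ cannot increase this distance. Replacing $z$ by the generator's output costs at most $\varepsilon_0$. ∎

### 3.2 Ablation Study

We now show what is lost without pretraining, and what remains necessary after perfect pretraining.

**Theorem 3.** *Let $z$ be Gaussian, $d=q=1$ and $b=\kappa=2$. Let $\varepsilon$ be below a small absolute constant, and let $k<T$ exceed a large one. Consider any procedure that learns the fault law within total variation distance $\varepsilon$ with probability $0.9$.*

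*(a) It needs $N_n+N_f=\Omega(T/\varepsilon^2)$.*

*(b) It needs $N_f=\Omega(k^2/\varepsilon^2)$, even if the normal law is known exactly.*

*Proof.* We use Theorem 1.1 of Devroye, Mehrabian and Reddad (2018): for real positive definite $S,S'$,
$$\mathrm{TV}\big(N(0,S),N(0,S')\big)\ge\tfrac1{100}\min\{1,\|S'-S\|_S\}.$$

Suppose a class contains $N(0,S+M)$ for all $M$ with $\|M\|_S\le1/4$ in a linear space of large dimension $p$. By volume, the ball of radius $1000\varepsilon$ in that space contains $2^p$ points at mutual distance at least $500\varepsilon$. By (4) and the cited bound, their laws are at total variation distance at least $4\varepsilon$. By (13), each has divergence $O(\varepsilon^2)$ from $N(0,S)$. Fano's inequality then requires $\Omega(p/\varepsilon^2)$ samples.

(a) Take $y=2z$ and $\Gamma=\mathrm{Id}+M$ with $M$ symmetric circulant. Normal and fault records carry the same information, and $p\ge T/2$.

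(b) Take $\Gamma=\mathrm{Id}$ and $y_t=z_t+e_1^\top x_t$, where $A$ shifts coordinates upward. Choose $B_0$ so that $x_1\sim N(0,\mathrm{Id}_k+M)$ independently of $z$, and put $B_t=0$ for $t\ge1$. Then $(y_1,\dots,y_k)$ has covariance $2\mathrm{Id}_k+M$. Any symmetric $M$ with $\|M\|_F\le1/2$ is allowed, so $p=k(k+1)/2$. ∎

Removing stationarity leads to a known computational obstacle. With arbitrary $\Gamma$, a fault that adds $k/2$ sinusoids becomes, after whitening, sparse regression with an arbitrary design. We know of no polynomial-time estimator for that problem whose error depends only logarithmically on the conditioning. Zhang, Wainwright and Jordan (2014) give conditional hardness for estimators that must output a sparse vector. We claim no hardness theorem here.

### 3.3 Downstream Fault Diagnosis

Suppose several fault classes have known prior probabilities, and each is learned within total variation distance $\varepsilon$. Then every classifier's error rates on synthetic and real records differ by at most $\varepsilon$. Applying this twice shows that the Bayes classifier of the synthetic laws has real error within $2\varepsilon$ of the optimum.

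The same bound controls diversity. A set of fault patterns with real probability $\pi$ has synthetic probability at least $\pi-\varepsilon$, so no separate diversity loss is needed.

## 4 Conclusion

For linear faults on a stationary Gaussian background, pretraining reduces the number of fault records from linear in the record length to polylogarithmic. This holds for every normal spectrum, and the domain gap enters only through the logarithm of the dynamic range. With a fixed number of switches, the reduction is achieved in polynomial time.

The result is asymptotic. The powers of $d$ and $\Lambda$ are not optimized, and the bound gives no saving at the record length 24 used by Xu et al. Nonlinear faults such as saturation, unlabeled mixtures of fault modes, and switching times that vary between records are not covered.
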